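# Three Publications or log log n Rebalancings: Priority Scheduling of Shortest Paths on Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduler with thread-local priority queues must occasionally exchange tasks between threads. It can *move* them, as work-stealing does, or *publish* them to all threads, as the hybrid $k$-priority data structure of Wimmer et al. does. We determine how few exchanges suffice for parallel Dijkstra. Our setting is the lock-step model with shared tentative distances, on Erdős–Rényi graphs with uniform weights and $np\ge\ln^4 n$. The *loss* of a run is its useless work plus its idle time. All bounds hold with high probability and up to factors polynomial in $\log n$ and the number $P$ of threads.

With $R$ rounds of moving tasks, the optimal loss is $n^{2/3}$ for $R=1$ and $n^{2^{1-R}}$ for $R\ge2$. The lower bound covers every online scheduler that exchanges tasks by moving them. If tasks are published at fixed times and each thread takes its best visible task, the optimal loss for one, two and three publications is $n^{1/2}$, $n^{1/5}$ and $1$. For polylogarithmic $P$, three publications therefore achieve what needs $(1+o(1))\log_2\log n$ rounds of moving.

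## 1 Introduction

Priority schedulers trade synchronization against useless work. Wimmer, Cederman, Versaci, Träff and Tsigas [1] studied this trade-off for a task-parallel version of Dijkstra's algorithm. In their hybrid data structure a thread publishes its tasks after every $k$ insertions, so for fixed $k$ and $P$ the number of publications grows at least linearly with the number of nodes. Assuming a conjecture on path probabilities, they bounded the useless work per phase on random graphs. Their experiments showed much less useless work than under work-stealing, even for very large $k$. They attributed this to tasks being visible to several threads at once.

Later work produced further relaxed queues [3, 5, 6]. Alistarh, Koval and Nadiradze [4] bounded the extra work of Dijkstra's algorithm for schedulers that maintain rank and fairness guarantees at every step. Phase-based algorithms [7, 8, 9] select work globally in every phase. Van Houdt [10] compared stealing with sharing in queueing systems without priorities, where both mechanisms move jobs. We know of no earlier trade-off between useless work and the total number of task exchanges.

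In this work we determine that trade-off in the phase model of [1], without any conjecture. The optimal loss is $n^{e}(P\log n)^{\pm O(1)}$, with $e$ as follows.

| Synchronizations | 1 | 2 | 3 | $R\ge3$ |
|---|---|---|---|---|
| Moving tasks, any online scheduler | $2/3$ | $1/2$ | $1/4$ | $2^{1-R}$ |
| Publishing tasks, greedy, fixed times | $1/2$ | $1/5$ | $0$ | $0$ |

Thus the hybrid data structure can be cut down to three publications per thread, and with fixed times no further. We also show that priority work-stealing with two threads has nearly linear loss. Only exchanges of tasks are counted. Accessing the tentative distances and claiming a published task are free.

Several ingredients come from elsewhere. The link between shortest path trees and random recursive trees is classical [11, 12]. Random placement of tasks goes back to Karp and Zhang [13], and bounding re-relaxations by counting light paths to Meyer and Sanders [8]. Our rebalancing times resemble the grids used for batched bandits [14]. The power of a small fraction of flexible capacity is known in queueing theory [15].

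## 2 The model

### 2.1 Tasks and phases

There are $P\ge2$ threads, called *places*. A *task* $(v,\ell)$ consists of a node and a *label*. It is *live* if it has not been executed and $\ell$ is the current tentative distance of $v$. Other tasks are discarded for free. Initially place 1 holds $(s,0)$, where $s$ is the source.

In each *phase*, every place takes at most one live task available to it, and the chosen tasks are executed simultaneously. Executing $(v,\ell)$ *relaxes* $v$: each neighbor $u$ is offered the value $\ell+\lambda_{vu}$, where $\lambda$ denotes edge weight. If the best offer improves the tentative distance of $u$, the place that made it creates and holds a new task for $u$. Distinct tasks correspond to distinct simple paths from $s$. *Time* $t$ is the moment after phase $t$.

A task is *final* if its label is the true distance. Executing it is *useful* and *finishes* its node. All other executions are *useless*. The final task of a node is created by the place that finishes its parent in the shortest path tree.

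A run of $T$ phases has $PT$ *slots*, ordered by phase and then by place. On a connected graph its *loss* $PT-n$ is the number of idle or useless slots.

A scheduler is *online* if its decisions depend only on the parameters, on random bits, and on the weighted adjacency lists of the nodes relaxed so far. It is *greedy* if in each phase the places choose in the order $1,\dots,P$, each taking the remaining live available task of smallest label, if there is one.

### 2.2 Input graphs

The input is $G(n,p)$ with $np\ge\ln^4n$ and independent weights uniform on $]0,1]$. We multiply all weights by $np$ and give non-edges weight $\infty$. Each pair of nodes then has $\Pr[\lambda\le w]=w/n$ for $0\le w\le np$. Ties between paths have probability zero.

We write
$$L=P+\lceil\ln^4n\rceil,\qquad \kappa(x)=\min(x,n-x),\qquad [x]=\{1,\dots,x\}.$$
"W.h.p." means with probability $1-o(1)$ as $n\to\infty$. All other parameters may depend on $n$.

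## 3 Data structures

### 3.1 Rebalancing

A task is available only to the place holding it. At a synchronization, called a *rebalancing*, any number of tasks may be moved between any places. Work-stealing is a special case, with one rebalancing for each time at which steals occur.

Our upper bounds use two kinds of rebalancing. A *random* one draws an independent uniform destination for every node and sends its live task there. An *even* one gives all places the same number of live tasks, up to one.

### 3.2 Publishing

A new task is available only to its creator. At a synchronization, called a *publication*, all existing tasks become permanently available to all places.

A greedy publishing scheduler is the phase model of the hybrid data structure of [1], with $k=\infty$, without spying, and with all local lists appended to the global list at the chosen times.

## 4 Theoretical analysis

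### 4.1 Useless work and idle time

The theorems concern the model and inputs of Section 2. The constant $C$ is absolute, and *fixed* times do not depend on the graph.

**Theorem 1.** *Let $\alpha_1=2/3$, and $\alpha_R=2^{1-R}$ for $R\ge2$.*

*(a) Every online rebalancing scheduler with at most $R$ rebalancings has loss at least $n^{\alpha_R}/L^C$ w.h.p. It may choose the rebalancing times adaptively.*

*(b) Some greedy online scheduler with at most $R$ rebalancings at fixed times has loss at most $n^{\alpha_R}L^C$ w.h.p.*

**Theorem 2.** *Let $\beta_1=1/2$, $\beta_2=1/5$, and $\beta_R=0$ for $R\ge3$.*

*(a) Every greedy scheduler with at most $R$ publications at fixed times has loss at least $n^{\beta_R}/L^C$ w.h.p.*

*(b) Some such scheduler has loss at most $n^{\beta_R}L^C$ w.h.p.*

**Corollary 1.** *For polylogarithmic $P$, three publications give polylogarithmic loss w.h.p. For online rebalancing schedulers, $(1+o(1))\log_2\log n$ rebalancings are necessary and sufficient for this.*

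The last theorem concerns stealing half of the tasks [1], chosen at random as in [2].

**Theorem 3.** *Let $P=2$. Consider the greedy scheduler in which a place without live tasks steals a uniformly random half of the other place's live tasks. Its loss is at least $n/L^{20}$ w.h.p.*

**Remark 1.** The intuition is as follows. Between synchronizations the loads evolve like a Pólya urn. After a rebalancing with $m$ finished nodes, the shares of the places drift by about $m^{-1/2}$. When $M$ nodes are finished, the places are $\Delta\approx M/\sqrt m$ ranks apart, which costs about $\Delta^2/n$ useless executions. After a publication, about an $m/M$ fraction of the useful tasks near rank $M$ are still published ones. These go to whichever place is ahead, and so keep correcting the drift.

### 4.2 Proofs and lemmata: the random graph

We may assume $L\le n^{\varepsilon}$ for a small absolute constant $\varepsilon>0$. Otherwise Theorems 1 and 2 are trivial for large $C$, since every run has loss at least 1, and a greedy run without synchronization has loss below $Pn$. Throughout, $n$ is large.

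Number the nodes by distance from $s$, so that $0=d_1<\dots<d_n$, and let $\pi(j)<j$ be the parent of $j$. A node counts among its own ancestors and descendants. Conditioning on $d$ includes conditioning on this numbering. Call $d$ *regular* if the graph is connected and
$$d_{i+1}-d_i\le\frac{\ln^2n}{\kappa(i)}\quad\text{for all }i<n,\qquad d_j-d_i\ge\frac{j-i}{4j}\quad\text{whenever }j-i\ge L.\tag{1}$$
In that case $d_n\le3\ln^3n$. In the *uniform tree*, the parents $\pi(j)$ are independent and uniform on $[j-1]$.

**Lemma 1.**

*(a) With probability $1-n^{-\omega(1)}$, $d$ is regular and every ball of radius 1 contains at most $L$ nodes.*

*(b) Given a regular $d$, the columns $(\lambda_{ij})_{i<j}$ are independent, and $\Pr[\pi(j)=i]=(1\pm\eta)/(j-1)$ with $\eta=O(\ln^3n/n)$. Given also $\pi$, the non-tree weights are independent. Each exceeds $d_j-d_i$ and has density between $1/n$ and $2/n$ on $]d_j-d_i,np]$.*

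*(c) Given a regular $d$, the tree is within total variation distance $1/L$ of the uniform tree. With probability $1-n^{-\omega(1)}$, every node has fewer than $L$ ancestors and fewer than $L$ children.*

*Proof.* (a) Grow a ball around $s$ at unit speed. While its radius is below $np/2$, every pair leaving it has hazard rate between $1/n$ and $2/n$. In this range, therefore,
$$\frac{nE_i}{2i(n-i)}\le d_{i+1}-d_i\le\frac{nE_i}{i(n-i)}$$
for independent standard exponentials $E_i$. With probability $1-n^{-\omega(1)}$, all $E_i\le\frac12\ln^2n$, and any $l\ge L$ consecutive ones sum to at least $l/2$. The radius then stays in range, and (1) follows.

The same comparison applies to any center. The sum $\sum_{i\le L}E_i/(2i)$ is distributed as the maximum of $L$ independent exponentials of rate 2, so it is at most 1 with probability $(1-e^{-2})^L$.

(b) The values $d,\pi$ occur exactly when $\lambda_{ij}=d_j-d_i$ for $i=\pi(j)$, and $\lambda_{ij}>d_j-d_i$ for all other $i<j$. Their density is thus
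$$\prod_{j\ge2}\frac1n\prod_{i<j,\ i\ne\pi(j)}\Bigl(1-\frac{d_j-d_i}{n}\Bigr),$$
and the claims follow from this product form.

(c) The relative entropy with respect to the uniform tree is at most $n\eta^2$, and Pinsker's inequality applies. The expected number of downward paths with $l$ edges is at most $n(2+2\ln n)^l/l!$, and so is the expected number of nodes with $l$ or more children. Take $l=L-1$. ∎

For $i\le K$, the *$K$-block* of $i$ consists of the nodes whose nearest ancestor in $[K]$ is $i$. In the uniform tree the blocks grow as a Pólya urn. By exchangeability, the numbers of nodes they receive from a fixed set of $N$ ranks above $K$ form a uniformly random composition of $N$ into $K$ nonnegative parts. For $K\ge2$, each part $a$ therefore satisfies
$$\mathbb E\,a=\frac NK,\qquad \Pr[a=l]\le\frac KN,\qquad \Pr[a\ge l]\le\Bigl(\frac N{N+K-1}\Bigr)^l.\tag{2}$$

We also use a special case of the Kolmogorov–Rogozin inequality [16]. Let $\xi_j\in\{0,1\}$ be independent and let the $a_j$ be real. Suppose that for at least $N$ indices, $a_j\ge\theta>0$ and both values of $\xi_j$ have probability at least $\delta$. Then for every $z$,
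$$\Pr\Bigl[z\le\sum_j a_j\xi_j\le z+\theta/2\Bigr]=O\bigl((\delta N)^{-1/2}\bigr).\tag{3}$$

### 4.3 Lower bounds for online schedulers

Lemmata 2–4 hold for any online scheduler, whether it rebalances or publishes. The first shows that finishing nodes out of order cannot be done without useless work.

An execution is *fresh* if its node was not relaxed in an earlier slot. The *risk* of a fresh useful execution of $j$ is $\frac1n\sum_u(d_j-d_u)$, summed over the nodes $u<j$ not relaxed in an earlier slot.

**Lemma 2.** *Let $W\ge1$. The probability that there are at most $W$ useless executions and the total risk exceeds $L^2W$ is $O(1/L)$.*

*Proof.* Here we do not condition on $d$. Suppose slot $\tau$ contains a fresh execution $(v,\ell)$, and let $S$ be the set of nodes relaxed earlier. Condition on the random bits and on all weights except those between $v$ and the other nodes outside $S$. The excepted weights have not been seen, so they retain their original independent distributions.

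Let $d'$ denote distances with the excepted pairs deleted. Put $q_u=\Pr[\lambda_{uv}<\ell-d'(u)]$ and $r_\tau=\sum_{u\notin S\cup\{v\}}q_u$. The execution is useful with probability at most $\prod_u(1-q_u)\le1/(1+r_\tau)$. Hence
$$\Pr[\text{useless}]\ge r_\tau\Pr[\text{useful}].$$
If it is useful, the shortest paths to nodes closer than $v$ avoid $v$, so $d'=d$ on those nodes. For regular $d$, its risk is then at most $r_\tau$.

Let $A_\tau$ be the event that at most $W$ earlier executions $(u,\ell')$ have $\ell'>d'(u)$. It is determined by the conditioning, and it holds whenever the run has at most $W$ useless executions. Summing over fresh executions gives
$$\mathbb E\sum_\tau r_\tau\mathbf 1[A_\tau,\text{ useful}]\le\mathbb E\sum_\tau\mathbf 1[A_\tau,\text{ useless}].$$

Every node $v$ counted on the right lies on the shortest path to the node of one of the first $W+1$ useless executions. This is clear if $\tau$ is one of them. Otherwise $A_\tau$ implies that one of them has $d_u<\ell'\le d'(u)$, so the shortest path to $u$ uses a deleted pair.

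Each node is counted at most once. By Lemma 1 the right side is therefore $O(WL)$, and Markov's inequality completes the proof. ∎

Fix a time $m$, and consider the state after any synchronization at that time. Every unfinished node has a topmost unfinished ancestor, whose final task exists. Call the node *red* if place 1 holds that task. A published task counts as held by its creator.

**Lemma 3.** *Let $m\ge L$, let $I$ be a fixed set of at least $L^6m$ ranks, and fix $z$ with $|I|/(2P)\le z\le|I|/2$. The number $N$ of red nodes in $I$ satisfies*
$$\Pr\Bigl[\,|N-z|\le\frac{|I|}{L^6\sqrt m}\Bigr]=O(1/L).$$

*Proof.* Fix a regular $d$. Put $K=L^4m$ and $\theta=|I|/(LK)\ge1$. With probability $1-O(1/L)$, the tree has these properties:

1. Every node has fewer than $L$ children.
2. Every $K$-block contains at most $L|I|/K$ nodes of $I$.
3. At least $K/4$ nodes $j\in\,]K,2K]$ have $\pi(j)\le K$ and at least $\theta$ descendants in $I$.

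By Lemma 1(c) it suffices to check the last two in the uniform tree. Property 2 follows from the tail bound in (2). For property 3, a Chernoff bound gives at least $3K/8$ nodes of $]K,2K]$ with $\pi(j)\le K$. By (2), each $2K$-block has fewer than $\theta$ nodes of $I$ with probability $O(1/L)$. So more than $K/8$ blocks are this small with probability $O(1/L)$.

Let $S$ be the set of nodes relaxed by time $m$, so $|S|\le Pm\le K/L^3$. Reveal the random bits and all weights of pairs meeting $S$. For each fixed $S_0$, the event $S=S_0$ is determined by the bits and the weights meeting $S_0$. We may therefore treat $S$ as a fixed set.

Next reveal the set
$$J=\{j\in\,]K,2K]\setminus S:\ \pi(j)\in[K]\setminus S\}$$
and the parents of all nodes outside $J$. By Lemma 1(b), the parents of the nodes in $J$ remain independent and are uniform on $[K]\setminus S$ up to a factor 2.

Nodes outside $S$ are unfinished and have the same color as all their descendants. Hence
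$$N=N_0+\sum_{j\in J}a_j\xi_j,$$
where $a_j$ is the number of descendants of $j$ in $I$, and $\xi_j$ indicates that $\pi(j)$ is red. The revealed data determine $N_0$, the $a_j$, and the red fraction $q$ of $[K]\setminus S$.

If $q<L^{-3}$, all red nodes lie in at most $2K/L^3$ blocks. Property 2 then gives $N\le2|I|/L^2$. Symmetrically, $q>1-L^{-3}$ gives $N\ge|I|(1-2/L^2)$. In both cases $N$ lies outside the stated range.

Otherwise both values of each $\xi_j$ have probability at least $1/(2L^3)$. Properties 1 and 3 imply that at least $K/4-L|S|\ge K/5$ indices have $a_j\ge\theta$. This last condition depends only on revealed data. Under it, (3) bounds the probability of any interval of length $\theta/2$ by $O((Lm)^{-1/2})$. The stated range is covered by at most $4\sqrt m/L+1$ such intervals. ∎

Given also an integer $M$, consider the nodes finished in phases $m+1,\dots,3M$. Such a node is *stray* if it is red but not finished by place 1, or finished by place 1 but not red.

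**Lemma 4.** *Let $W,m\ge L$ and $L^8\sqrt{nWm}\le M\le n/3$, and put $\Delta=M/(L^6\sqrt m)$. The probability that the loss is at most $W$ and at most $\Delta/4$ nodes of $[3M]$ are stray is $O(1/L)$.*

*Proof.* We have $M\ge L^6m$ and $\Delta\ge L^2\sqrt{nW}\ge L^2W$. Call an integer $x\in[M,2M[$ *unbalanced* if the number of red nodes in $]x,x+M]$ differs from $M/P$ by more than $\Delta$. By Lemma 3 and Markov's inequality, at least $M/2$ values are unbalanced with probability $1-O(1/L)$. Assume this, regularity, and the event in the statement. We show that the total risk exceeds $L^2W$, so that Lemma 2 applies.

Let $\sigma(i)$ be the $i$-th node finished. Put $F_x=\{\sigma(1),\dots,\sigma(x)\}$ and $e(x)=|F_x\setminus[x]|$. Take an unbalanced $x$. The nodes of $F_{x+M}\setminus F_x$ are finished within phases $m+1,\dots,3M$, in a stretch of between $M$ and $M+W$ slots. So place 1 finishes $M/P\pm(W+1)$ of them.

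It follows that the symmetric difference of $F_{x+M}\setminus F_x$ and $]x,x+M]$ has size at least $\Delta-\Delta/4-W-1\ge\Delta/2$. Its size is also at most $2e(x)+2e(x+M)$. Summing over the unbalanced $x$ gives
$$\frac{M\Delta}8\le\sum_{x<3M}e(x)=\sum_{i<3M}g_i,\qquad g_i=\max\bigl(0,\min(\sigma(i),3M)-i\bigr).$$
Discard the indices with $g_i<6W$ and the at most $W$ indices whose executions are not fresh. This removes at most $21MW$ from the sum, leaving at least $M\Delta/16$.

For a remaining $i$, put $y=\min(\sigma(i),3M)$. At most $i-1+W$ nodes were relaxed before this execution, so at least $g_i-W$ nodes below $y$ were not. At least $g_i/2$ of these lie $g_i/3\ge L$ or more ranks below $y$. By (1), the execution has risk at least $g_i^2/(72Mn)$. By Cauchy–Schwarz, the total risk is $\Omega(\Delta^2/n)=\Omega(L^4W)$. ∎

**Proof (Theorem 1(a)).** Put $W=n^{\alpha_R}/L^{25}$. If $W<L$, the claim is trivial with $C=26$. Otherwise $R\le1+\log_2\log_2n$. Define
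$$m_r=\bigl\lceil L^{17}W\,n^{1-2^{1-r}}\bigr\rceil\qquad(1\le r\le R),$$
so that $m_R\le\lceil n/L^8\rceil$. Suppose the loss is at most $W$.

There is a rebalancing by time $m_1$, since otherwise only one place works for $m_1>W$ phases. For $r<R$, apply Lemma 4 with $m=m_r$ and $M=\lfloor m_{r+1}/3\rfloor$. Without a rebalancing in $]m_r,m_{r+1}]$ no node is stray. Hence, outside an event of probability $O(R/L)$, each of these intervals contains a rebalancing, and none remains after time $m_R$.

The nodes that are red at time $m_R$ are then exactly those that place 1 finishes later. Their number is within $W$ of $n/P-m_R$. Since $W\le n/(L^6\sqrt{m_R})$, Lemma 3 with $I=[n]$ shows that this has probability $O(1/L)$. ∎

**Proof (Theorem 3).** At time 1, place 2 steals a random half of the tasks created by $s$. In the uniform tree, the subtree sizes of the children of $s$ are distributed as the cycle lengths of a uniform permutation of $n-1$ elements. The number of cycles longer than $n/L$ tends to infinity in probability.

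Thus w.h.p. each place receives the final task of a child with more than $n/L$ descendants. No further steal then occurs up to time $n/L$. Apply Lemma 4 with $m=L$, $W=n/L^{20}$ and $M=\lfloor n/(3L)\rfloor$. ∎

### 4.4 Upper bounds for greedy schedulers

Given $d$, let $\mathcal F_j$ be generated by the weights inside $[j]$ and by any random destinations of the nodes in $[j]$.

**Lemma 5.** *A greedy scheduler has the following properties.*

*(a) Every phase finishes the smallest unfinished node.*

*(b) Between synchronizations, every live task available to a place has a larger label than the last task it took. An idle place stays idle.*

*(c) If the synchronizations are publications or random rebalancings at fixed times, then $\mathcal F_j$ determines the slots of all executions with labels at most $d_j$.*

*Proof.* (a) The final task of that node exists and has the smallest live label.

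(b) After a phase, a live available task was either passed over or just created by the place.

(c) Tasks with labels at most $d_j$ correspond to paths inside $[j]$. A task with a larger label cannot create or kill one of them, and is never preferred to one. ∎

Consider times $b_1<\dots<b_{Q+1}$. At $b_1,\dots,b_Q$ we perform either random rebalancings, in which case $\gamma=1/2$, or publications, in which case $\gamma=1$. Up to time $b_1$, place 1 runs Dijkstra's algorithm alone. Put
$$x_t=b_1+P(t-b_1),\qquad m_r=x_{b_r}.$$
Thus $x_t$ is the number of executions by time $t$ if no place idles after $b_1$.

For a parameter $D$ with $\sqrt n\le D\le n^{4/5}$, let $m^*$ be the largest $x_t\le n-L^{12}D$. In Lemmata 6–9 we assume
$$Q\le L,\qquad m_1\ge L^{34}D^2/n,\qquad m_{r+1}\le Dm_r^\gamma\ \ (r\le Q),\qquad m_{Q+1}=m^*.\tag{4}$$
Put $U=L^{21}D^2/n$ and $w(x)=\min(D,x/L^{12})$. For $m_r\le x\le m_{r+1}$, (4) implies
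$$U+1\le w(x),\qquad x/m_r^\gamma\le w(x),\qquad w(x)\le\kappa(x)/L^{12}.\tag{5}$$

*Run $r$* is the run that omits all synchronizations after $b_r$. It agrees with the actual run through phase $b_{r+1}$. In run $r$, a node is *old* if it is finished by time $b_r$. A *seed* is a node that is not old but has an old parent. Let $z_c(y)$ count the nodes of $[y]$ that are not old and are finished by place $c$.

**Lemma 6.** *W.h.p. the following hold for all $r,c,y$.*

*(a) With rebalancings, if all of $[f]$ is old and $1\le f\le y$, then $z_c(y)\le(y-f)/P+y\sqrt{L/f}$.*

*(b) With publications, $z_c(y)=0$ unless $c$ finishes a seed in $[y]$. Let $x$ be the largest such seed. Suppose that at least $f$ nodes of $[x]$ are old, and that at most $u$ useless executions precede the phase that finishes $x$. If $g=(f-u)/P-1>0$ and $\mu=1/x-1/y$, then*
$$z_c(y)\le\frac yP-g+y\bigl(\sqrt{L\mu}-g\mu\bigr)\le\frac yP-g+\frac{yL}{4g}.$$

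*Proof.* Fix a regular $d$. Let $Y^c_j$ indicate that $j$ is a seed finished by $c$, and put
$$X_j^c=\mathbf 1[\pi(j)\text{ is counted in }z_c(j-1)]-\frac{z_c(j-1)}{j-1}.$$
A node whose parent is not old is finished by the same place as its parent. Hence
$$\frac{z_c(j)}j-\frac{z_c(j-1)}{j-1}=\frac{X_j^c+Y_j^c}j.$$

By Lemmata 5(c) and 1(b), these variables are $\mathcal F_j$-measurable and $|\mathbb E[X_j^c\mid\mathcal F_{j-1}]|\le\eta$. With rebalancings, $Y_j^c-Y_j^{c'}$ has conditional mean zero, because being a seed is decided before the destination is drawn.

We have $\sum_{x<j\le y}j^{-2}\le1/x-1/y$. By Cauchy–Schwarz, the accumulated bias $\eta\sum_{x<j\le y}1/j$ is at most $\sqrt{1/x-1/y}$. Azuma's inequality, with failure probability $e^{-\Omega(L)}$, and a union bound now give w.h.p., for all $r,c$ and $x<y$,
$$\Bigl|\sum_{x<j\le y}X_j^c/j\Bigr|\le\sqrt{L(1/x-1/y)}.$$
With rebalancings, the same holds for $X_j^c+Y_j^c-X_j^{c'}-Y_j^{c'}$ in place of $X_j^c$.

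(a) Taking $x=f$ shows that any two loads $z_c(y)$ differ by at most $y\sqrt{L/f}$. The loads sum to at most $y-f$.

(b) Let $x$ be finished in phase $t$. Its final task was available to everyone, so in phases $b_r+1,\dots,t-1$ all places took labels below $d_x$. Thus $P(t-1-b_r)\le x-f+u$. Lemma 5(b) gives $z_c(x)\le t-b_r\le x/P-g$.

Since $Y_j^c=0$ for $x<j\le y$, we obtain $z_c(y)/y\le1/P-g/x+\sqrt{L\mu}$. This is the first inequality. Maximizing over $\mu$ gives the second. ∎

For $2\le j\le n-L^{12}D/2$, put $h_j=L^9w(j)/\kappa(j)\le2/L^3$. A simple path from $s$ to such a $j$, other than the tree path, is *suspect* if its weight is at most $d_j+h_j$, all its nodes have rank at most $2j$, and $j-\pi(j)\le L^8D$.

**Lemma 7.** *W.h.p. there are at most $U$ suspect paths.*

*Proof.* Condition on a regular $d$ and on $\pi$. By Lemma 1 we may restrict to trees in which each node has at most $L$ ancestors, and at most $L$ descendants within tree distance 1.

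A step from $a$ to $b$ has *excess* $\lambda_{ab}+d_a-d_b\ge0$. The excesses along a suspect path to $j$ sum to at most $h_j$. A step from a node to its parent has excess twice its weight.

Trace the path backwards from $j$. Its last tree segment climbs from some node $b$ by distance at most 1 and then descends to $j$. This leaves at most $L^2$ choices for $b$. The preceding non-tree step starts at one of at most $2j$ nodes $a$, and has excess at most $h_j$ with probability at most $2h_j/n$. Continue from $a$ in the same way. The initial tree segment is determined by its endpoint.

The non-tree weights are independent, so the expected number of paths is at most
$$\sum_{i\ge1}(4L^2jh_j/n)^i\le8L^2jh_j/n.$$
The condition on $\pi(j)$ holds with probability at most $4L^8D/j$. Summing over $j$ gives at most $\sum_j32L^{19}D^2/(n\kappa(j))\le U/L$. Apply Markov's inequality. ∎

**Lemma 8.** *W.h.p. at most $U$ useless executions occur by time $b_{Q+1}$. Moreover, for $r\le Q$ and $b_r\le t\le b_{r+1}$, with $x=x_t$ and $w=w(x)$:*

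*(i) All nodes up to $x-rL^4w$ are finished at time $t$.*

*(ii) If $t<b_{r+1}$, every place takes a task with label at most $d_{\lfloor x+L^7w\rfloor}$ in phase $t+1$. Those that are useless correspond to suspect paths.*

*Proof.* Assume regularity and the conclusions of Lemmata 6 and 7. We use induction on $r$ and then on $t$, working in run $r$. By the earlier instances of (ii), at most $U$ useless executions occur by time $t$.

Put $f=\lfloor m_r-(r-1)L^4w(m_r)\rfloor\ge m_r/2$. All of $[f]$ is old, by (i) for $r-1$, or by Lemma 5(a) if $r=1$. For $f\le y\le\min(2x,n)$, Lemma 6 and (5) give
$$z_c(y)\le\frac{y-f}P+3L^2w.\tag{6}$$
With publications we use (6) only when all seeds in $[y]$ are finished by phase $t+1$. Then Lemma 6(b) applies with $u=U$ and $g\ge m_r/(4P)$.

(i) Let $y+1$ be the smallest node unfinished at time $t$. We may assume $y\le x$. Its final task is available to some place $c$. By Lemma 5(b), $c$ has taken a label below $d_{y+1}$ in every phase since $b_r$. Hence $t-b_r\le z_c(y)+U$. Multiplying by $P$ and using (6) gives
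$$y\ge x-(m_r-f)-4L^3w\ge x-rL^4w.$$

(ii) Put $y=\lfloor x+L^7w\rfloor$, and suppose that place $c$ takes no label at most $d_y$ in phase $t+1$. Then $z_c(y)\le t-b_r$ by Lemma 5(b). With publications, all seeds in $[y]$ have been taken by this point, since otherwise $c$ would take one. At most $m_r$ nodes are old, so applying (6) to the other places gives
$$y-m_r\le\frac{x-m_r}P+(P-1)\Bigl(\frac{y-f}P+3L^2w\Bigr).$$
It follows that $y-x\le P(m_r-f)+3L^4w<L^7w-1$, a contradiction.

Finally, let $(j,\ell)$ be useless in phase $t+1$. Then $d_j<\ell\le d_y$. The parent of $j$ is unfinished at time $t$, since otherwise this task would not be live. By (i),
$$x-L^5w<\pi(j)<j<y\le x+L^7w.$$
By (5), the functions $w(\cdot)$ and $\kappa$ vary by less than a factor 2 on this range, and $j\le n-L^{12}D/2$. So (1) gives $\ell-d_j\le h_j$. Also $j-\pi(j)\le L^8D$, and all nodes on the task's path have rank at most $y\le2j$. The path is therefore suspect. ∎

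Put $B=\lceil2L^{12}D\rceil$ and $V=L^2B^2/n$. By Lemma 8, w.h.p. all but the last $B$ nodes are finished at time $b_{Q+1}$.

**Lemma 9.** *W.h.p., however the run continues, at most $V$ tasks are created after time $b_{Q+1}$. The whole run has at most $U+2V\le L^{27}D^2/n$ useless executions.*

*Proof.* By Lemma 1(b), w.h.p. each of the last $B$ nodes $j$ has a neighbor $i\le n/2$ with $d_i+\lambda_{ij}\le d_j+\ln^2n\le L$. So all tentative distances are at most $L$ at time $b_{Q+1}$.

Every later task extends a task live at that time along a nonempty simple path within the last $B$ nodes, with all edge weights at most $L$. Each node has at most one live task, so this path determines the later task.

By Lemma 1(b), a given path with $i$ edges has such weights with probability at most $(3L/n)^i$. Here each edge contributes at most $5/n$ as a tree edge and at most $2L/n$ otherwise. The expected number of these paths is at most $\sum_{i\ge1}B^{i+1}(3L/n)^i\le6V/L$. Markov's inequality gives the first claim.

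A useless task executed after $b_{Q+1}$ was either created after that time, or was live then at a node whose final task is created later. There are at most $V$ of each kind. ∎

**Proof (Theorems 1(b) and 2(b)).** We use the identity $Pb_r=m_r+(P-1)m_1$.

*One synchronization.* Take $Q=1$ and $D=m_1=\lceil n^{1/(1+\gamma)}\rceil$. Then (4) holds. By Lemma 5(a), $T\le b_2+B$, so the loss is at most $P(m_1+B)$. This gives the exponents $2/3$ and $1/2$.

*A closing synchronization.* For the next two cases we add an even rebalancing, or a publication, at time $b_{Q+1}$. By Lemma 8, the number $A$ of tasks live at that time is at most $n-m^*+U$.

After an even rebalancing, the run ends within $\lceil A/P\rceil+V$ phases. After a publication, at most $(A+V)/P$ phases pass without an idle place. Once a place has idled, no published live task remains, and at most $V$ further phases follow. In both cases the loss is at most
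$$Pm_1+U+P(2V+1)\le L^{O(1)}\,(m_1+D^2/n).\tag{7}$$

*$R\ge2$ rebalancings.* We may assume $R\le2+\log_2\log_2n$, since $n^{\alpha_R}\le2$ already for the largest such $R$. Put $Y=n^{2^{1-R}}$, $D=2\sqrt{nY}$ and $m_1=\lceil4L^{34}Y\rceil$. Let $m_{r+1}$ be the largest $x_t\le\min(D\sqrt{m_r},m^*)$, and stop on reaching $m^*$.

Before that point, $m_{r+1}\ge\sqrt{nYm_r}$, and so $m_r\ge Yn^{1-2^{1-r}}$. The last expression equals $n$ at $r=R$. Hence $Q+1\le R$, and (7) gives loss at most $YL^{O(1)}$.

*Three publications.* Take $Q=2$, $D=2\sqrt n$ and $m_1=4L^{34}$, and let $m_2$ be the smallest $x_t\ge\sqrt n$. Then (4) holds, and (7) gives loss at most $L^{O(1)}$.

*Two publications.* Take $Q=2$, $D=n^{3/5}$ and $m_1=\lceil L^{34}n^{1/5}\rceil$, and let $m_2$ be the smallest $x_t\ge n^{4/5}$. Again (4) holds. There is no closing synchronization, so the actual run is run 2.

By Lemma 9 it has at most $u=L^{27}n^{1/5}$ useless executions. By Lemma 8 there are at least $m_2-U$ old nodes. They all lie in $[2m_2]$ and include all nodes up to $m_2/2$. For a place $c$ with largest seed $x$, apply Lemma 6(b) with $y=n$.

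- If $x\ge2m_2$, take $f=m_2-U$. This gives $z_c(n)\le(n-m_2)/P+2u+1+nLP/m_2$.
- If $x<2m_2$, take $f=\lfloor m_2/2\rfloor$. Then $g\ge m_2/(4P)$ and $\mu\ge1/(3m_2)$, so $\sqrt{L\mu}\le g\mu/2$. This gives $z_c(n)\le n/P-n/(24P)\le(n-m_2)/P$.

By Lemma 5(b), $T\le b_2+\max_cz_c(n)+u$. The loss is therefore at most $n^{1/5}L^{O(1)}$. ∎

### 4.5 Fewer than three publications

**Lemma 10.** *Let $W\ge1$ and $L^5W^2\le n$. Suppose a greedy scheduler publishes at fixed times, the last being $b\le n/(L^5W)$. Then its loss is at most $W$ with probability $O(1/L)$.*

*Proof.* Put $\nu=\lceil L^3W^2\rceil$ and $K=n-\nu$. Condition on a regular $d$ and on $\mathcal F_K$. By Lemma 5(c), this fixes the set $H$ of nodes in $[K]$ finished by place 1. It also fixes which nodes of $[K]$ are old, that is, finished by time $b$. The parents of the last $\nu$ nodes are independent of $\mathcal F_K$.

If the loss is at most $W$, place 1 finishes $n/P\pm W$ nodes in total. We may thus assume $1/(2P)\le|H|/K\le2/3$.

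The $K$-block of a node that is not old is finished entirely by one place. There are at most $Pb$ old nodes. By (2), Lemma 1(c) and Markov's inequality, with probability $1-O(1/L)$ their blocks contain at most $L\nu Pb/K\le4W$ of the last $\nu$ nodes. Let $N$ be the number of the last $\nu$ nodes that lie in blocks of $H$. Loss at most $W$ then forces $N$ to be within $5W$ of $n/P-|H|$.

Reveal the set $J$ of nodes above $K$ with parents in $[K]$, and the parents of the other nodes. By Markov's inequality, $|J|\ge\nu/2$ with probability $1-O(1/L)$. Now $N=\sum_{j\in J}a_j\xi_j$, where $a_j\ge1$ is the subtree size of $j$ and $\xi_j$ indicates $\pi(j)\in H$.

The $\xi_j$ are independent, and both values have probability at least $1/(4P)$. By (3), each value of $N$ has probability $O(\sqrt{P/\nu})=O(1/(LW))$. Only $O(W)$ values are allowed. ∎

**Proof (Theorem 2(a)).** The case $R\ge3$ is trivial. For the values of $W$ below, loss at most $W$ requires a first publication at a time $b_1\le W$. If there is only one publication, apply Lemma 10 with $W=\sqrt n/L^3$.

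For two publications, at times $b_1<b_2$, put
$$W=n^{1/5}/L^9,\qquad m=\lceil L^{15}W^2\rceil,\qquad M=\bigl\lceil L^8\sqrt{nWm}\,\bigr\rceil.$$
Then $3M\le n/(L^5W)$. If $b_2\le3M$, Lemma 10 applies.

If $b_2>3M$, color the nodes at time $m$. Every stray node descends from a node whose final task was published at $b_1$ and is still unexecuted at time $m$. That node has its parent in $[b_1]$, and has rank above $m$ by Lemma 5(a). So all stray nodes lie in the $m$-blocks of $[b_1]$.

In the uniform tree, these blocks contain $3Mb_1/m$ nodes of $[3M]$ in expectation. Hence, with probability $1-O(1/L)$, at most $3LMW/m\le M/(4L^6\sqrt m)$ nodes of $[3M]$ are stray. Lemma 4 now shows that the loss exceeds $W$ w.h.p. ∎

## 5 Conclusion

For parallel Dijkstra on random graphs in the phase model, publishing tasks needs fewer synchronizations than moving them. Three publications give loss polynomial in $P$ and $\log n$. One comes near the start, one after about $\sqrt n$ nodes, and one about $\sqrt n$ nodes before the end, up to powers of $L$. For polylogarithmic $P$, no online rule for moving tasks matches this with a bounded number of rebalancings.

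The results are asymptotic. We have not optimized the powers of $L$, and the exponents of $n$ are determined only for $P=n^{o(1)}$. The lower bound for two publications assumes greedy choices and fixed times, and we do not know whether a more elaborate scheduler can reach polylogarithmic loss with two. It also remains open how many publications are needed when the places run at different speeds.
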